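# Nearly linear hardness for the k-level capacitated facility location problem with bypasses

Claude

*Autonomous unpublished manuscript*

**Abstract** Du, Wang and Xu approximate the metric $k$-level capacitated facility location problem within a factor below $2k+4$ by solving the levels separately. Their guarantee persists when each client needs only its own subset of the $k$ levels and bypasses the rest. We prove that for this extension it is optimal up to a logarithmic factor: for every sufficiently large fixed $k$, approximation within $\Omega(k/\log k)$ is NP-hard, even if all capacities are equal. If instead each client needs a prescribed type of facility on every level, with arbitrarily many types, then approximation within $2k-1-\varepsilon$ is NP-hard for every fixed $k\ge2$. For the unmodified problem with $k$ part of the input we obtain a bifactor bound: unless FPT = W[1], no polynomial-time algorithm has opening-cost factor $1+o(1)$ and connection-cost factor $o(k)$.

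**Keywords** Capacitated facility location problem · Hardness of approximation · Label cover

## 1 Introduction

An instance of the *$k$-level capacitated facility location problem* ($k$-CFLP) consists of a set $D$ of clients with unit demands and disjoint sets $F_1,\dots,F_k$ of facilities. They lie in a metric space with distance $c$, and several of them may share a point. Facility $i$ has an opening cost $f_i$ and a capacity $u_i$. Client $j$ is served along paths from a set $\mathcal P_j$, which in the $k$-CFLP is $F_1\times\dots\times F_k$. The cost $c_{jp}$ of a path $p$ is the distance travelled from $j$ through the facilities of $p$ in order. The problem is

$$
\begin{aligned}
\min\quad &\sum_{j\in D}\sum_{p\in\mathcal P_j}c_{jp}x_{jp}+\sum_i f_iy_i\\
\text{s.t.}\quad&\sum_{p\in\mathcal P_j}x_{jp}=1 &&\text{for every client } j,\\
&\sum_{j\in D}\ \sum_{p\in\mathcal P_j:\,i\in p}x_{jp}\le u_iy_i&&\text{for every facility } i,\\
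&x_{jp}\ge0,\qquad y_i\in\{0,1\}.
\end{aligned}
$$

Different products in a supply chain need not pass through the same stages or the same kinds of plant. This leads to two extensions. In the problem *with bypasses* ($k$-BCFLP), each client has a nonempty *itinerary* contained in $\{1,\dots,k\}$. Its paths consist of one facility from each level of the itinerary, in increasing order. In the problem *with types* ($k$-TCFLP), every level is partitioned into any number of types. Each client names one type on each level, and its paths must use the named types. We also consider the *$k$-level capacitated median problem*, which is the $k$-CFLP with opening costs replaced by a limit on the number of open facilities per level.

Earlier work concerns the following special cases and relatives.

- *One level without capacities.* Guha and Khuller (1999) proved a hardness factor of $1.463\ldots$. Hajiaghayi et al. (2026), building on a $k$-median algorithm of OpenAI, attain this factor.
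- *Several levels without capacities.* Aardal et al. (1999) gave a 3-approximation for all $k$. Krishnaswamy and Sviridenko (2012) proved hardness factors of 1.539 for two levels and 1.61 for general $k$, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. We know of no larger published hardness factor for the $k$-CFLP or its two extensions.
- *One level with capacities.* Local search gives the factors $3+2\sqrt2+\varepsilon$ (Zhang et al. 2005) and $5+\varepsilon$ (Bansal et al. 2012). For the median version, constant factors are known when the capacities or the limit may be exceeded by a factor $1+\varepsilon$; see Dai and Li (2026).
- *Several levels with capacities.* Du et al. (2010) obtained the factor $h(k)+\varepsilon$, where $h(k)=k+2+\sqrt{k^2+2k+5}<2k+4$. They asked for lower bounds that are not inherited from the one-level uncapacitated problem. They also suggested exploiting the unequal coefficients that their analysis gives to different levels.
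- *Network problems.* Client-specific sequences of services arise in network function placement, for which Tomassilli et al. (2018) prove logarithmic bounds on approximating the deployment cost. Directed fixed-charge flow is as hard as label cover (Even et al. 2005; Chakrabarty et al. 2015). In those reductions the flow cannot take metric shortcuts.

The algorithm of Du et al. extends to bypasses and to types with the same guarantee (Proposition 3.4). We show that in these settings it has little room for improvement. Our main result is that the $k$-BCFLP is NP-hard to approximate within $\Omega(k/\log k)$ for every sufficiently large fixed $k$, even with equal capacities (Theorem 3.1).

For the $k$-TCFLP with fixed $k\ge2$, the factor $2k-1-\varepsilon$ is NP-hard, and none of the level coefficients $2k-1,2k-3,\dots,1$ of their analysis can be lowered unless P = NP (Theorem 3.2). Finally, suppose that $k$ is part of the input and FPT ≠ W[1]. Then no polynomial-time algorithm achieves a connection factor $o(k)$ for the median problem, or for the $k$-CFLP with opening-cost factor $1+o(1)$ (Theorem 3.3). We do not prove a new lower bound on the ordinary approximation factor of the unmodified $k$-CFLP.

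## 2 The reductions

For a solution SOL, let $F^{\mathrm{SOL}}$ and $C^{\mathrm{SOL}}$ be its opening and connection costs. Let $C_t^{\mathrm{SOL}}$ be the cost of the legs that end on level $t$. We use two known results. The first is needed only for the upper bound.

**Lemma 2.1** (Zhang et al. 2005, scaled as in Du et al. 2010) *For any $\delta,\varepsilon>0$, there is a polynomial-time algorithm for the 1-CFLP whose output costs at most*
$$(1+\varepsilon)\big[(5+\delta)F^{\mathrm{SOL}}+(1+4/\delta)C^{\mathrm{SOL}}\big]$$
*for every feasible solution* SOL.

A *label cover* instance $\Phi$ consists of a bipartite graph $(V,W,E)$, alphabets $\Sigma_V$ and $\Sigma_W$, and a map $\pi_e:\Sigma_V\to\Sigma_W$ for each edge. Labels $\sigma$ for $v$ and $\sigma'$ for $w$ *satisfy* $e=(v,w)$ if $\pi_e(\sigma)=\sigma'$. We write $\mathrm{val}(\Phi)$ for the largest fraction of edges satisfied by a labeling of the vertices. Parallel repetition of the clause–variable game for bounded-occurrence 3SAT gives the following.

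**Lemma 2.2** (Arora et al. 1998; Feige 1998; Raz 1998) *There is an integer $\alpha\ge1$ such that, for every fixed $\eta\in(0,1/2]$, it is NP-hard to distinguish $\mathrm{val}(\Phi)=1$ from $\mathrm{val}(\Phi)\le\eta$, even if all degrees and alphabet sizes are at most $\eta^{-\alpha}$.*

Given a list of labels for each vertex, call an edge *covered* if the lists of its ends contain a satisfying pair. The next observation is standard.

**Lemma 2.3** *If $\mathrm{val}(\Phi)\le\eta$, then lists of size at most $T$ cover at most $T^2\eta|E|$ edges.*

*Proof* Choose a uniformly random label from each nonempty list, independently. Every covered edge is satisfied with probability at least $1/T^2$. □

The main reduction uses itineraries to tell classes of clients apart. The number of classes is unbounded while $k$ is fixed, so the names of classes must be reused. The next lemma ensures that a client who travels a short distance can seldom pass for a member of another class.

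**Lemma 2.4** *Fix positive integers $B$ and $\Delta$, and let $r=2\lceil\log_2(6B\Delta)\rceil$. Given a graph $H$ of maximum degree at most $\Delta$, one can compute in polynomial time maps $\chi_1,\dots,\chi_B$ from its nodes to $\{0,1\}^r$ with the following property. For every node $z$ and every walk of length $\ell$ starting at $z$, there are at most $2\ell$ indices $b$ such that $\chi_b(z')=\chi_b(z)$ for some node $z'\ne z$ on the walk.*

*Proof* Let $Q=2^{r/2}\ge6B\Delta$. Process the nodes in any order, giving each node $z$ strings $\varphi_1(z),\dots,\varphi_B(z)\in\{0,1\}^{r/2}$. For a walk from $z$, call $b$ a *hit* if $\varphi_b(z)=\varphi_b(z')$ for some node $z'$ on the walk that was processed before $z$.

Suppose that the strings of $z$ are chosen uniformly and independently. For a fixed walk of length $\ell\in\{1,\dots,B\}$, the indices are hits independently, each with probability at most $\ell/Q$. There are at most $\Delta^\ell$ such walks. The probability that some walk of some length $\ell\in\{1,\dots,B\}$ has at least $\ell$ hits is therefore at most
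$$\sum_{\ell=1}^B\Delta^\ell\binom B\ell\Big(\frac{\ell}{Q}\Big)^\ell\le\sum_{\ell\ge1}\Big(\frac{\mathrm eB\Delta}{Q}\Big)^\ell\le\sum_{\ell\ge1}\Big(\frac{\mathrm e}6\Big)^\ell<1 .$$
So some choice gives every walk of length $\ell$ from $z$ at most $\ell$ hits, the cases $\ell=0$ and $\ell>B$ being trivial. Since $B$ and $\Delta$ are fixed, exhaustive search finds such a choice.

Repeat the procedure in the reverse order to obtain strings $\psi_b(z)$. Let $\chi_b(z)$ be the concatenation of $\varphi_b(z)$ and $\psi_b(z)$. Every index counted in the statement is a hit in one of the two runs. □

We now give the reduction for bypasses. As in the fixed-charge flow reductions cited above, labels are paid for and satisfying pairs are bottlenecks. Here every bottleneck is already full, and a client can stay there only by displacing one client of each of the two labels.

**Construction 2.5** (Bypasses)

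**Input.** An integer $B\ge2$ and an instance $\Phi$ from Lemma 2.2 with $\eta=1/(2B^2)$. Put $q=(2B^2)^\alpha$ and $\Delta=q^2$.

**Output.** An instance with bypasses in which every capacity is $\Delta$.

**Step 1.** *The metric.* Build a graph $H$ whose nodes are *classes* and *junctions*. The classes of kinds 1, 2 and 3 are the elements of $V\times\Sigma_V$, $W\times\Sigma_W$ and $E$, respectively. For each $e=(v,w)\in E$ and $\sigma\in\Sigma_V$ there is a junction, adjacent to the three classes
$$(v,\sigma),\qquad(w,\pi_e(\sigma)),\qquad e.$$
The maximum degree is at most $\Delta$. Let $c=\min\{\mathrm{dist}_H,B\}$, and take $r$ and $\chi_1,\dots,\chi_B$ from Lemma 2.4.

The *territory* of a class of kind 1 or 2 consists of the class and its neighbors. The territory of a class of kind 3 consists of its neighbors only. Each node lies in the territory of at most one class of each kind.

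**Step 2.** *The levels.* Create $B$ consecutive blocks of $2+6r$ levels each. Block $b$ consists of *gate* 1, *gate* 2, and the *check levels* $(b,g,l,\beta)$ for $g\in\{1,2,3\}$, $l\in\{1,\dots,r\}$ and $\beta\in\{0,1\}$. The order within a block is arbitrary.

**Step 3.** *The itineraries.* Let $z$ be a class of kind $g$. In each block $b$, the itinerary of $z$ contains the $r$ check levels $(b,g,l,\chi_b(z)_l)$. It also contains gate 1 if $g\in\{1,3\}$, and gate 2 if $g\in\{2,3\}$.

**Step 4.** *The facilities.* A node receives one facility on level $t$ if it lies in the territory of some class whose itinerary contains $t$, and none otherwise. All capacities are $\Delta$. A class $(v,\sigma)$ with $v\in V\cup W$ thus has one gate facility in each block, and this facility costs $\deg(v)/B$. All other facilities are free.

**Step 5.** *The clients.* At each junction, place $\Delta$ clients of its neighboring class of kind 1 and $\Delta$ clients of its neighboring class of kind 2. At each class $e\in E$, place one client of class $e$. Every client has the itinerary of its class.

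The second reduction adapts the multi-prover label graph that Chuzhoy and Naor (2007) devised for metric labeling.

**Construction 2.6** (Types)

**Input.** A label cover instance $\Phi$, integers $1\le t_0\le k$, $m\ge2$ and $R\ge1$, and a rational $\theta>0$.

**Output.** An instance of the $k$-TCFLP.

**Step 1.** *Tuples and views.* A *tuple* $\mathbf e$ records an edge $e_{ij}\in E$ for each pair $1\le i<j\le m$. Its *view* $\mathbf e^i$ records the index $i$ and, in each coordinate, the following: only the $V$-end of $e_{ij}$ for $j>i$, only the $W$-end of $e_{ji}$ for $j<i$, and the whole edge otherwise. A *labeling* of a tuple or view gives, separately in each coordinate, a label for a recorded vertex or a satisfying pair for a recorded edge.

**Step 2.** *The metric.* Let $G$ be the graph on labeled tuples and labeled views in which each labeled tuple is adjacent to its $m$ restrictions. Put $c=\min\{2,\,2\,\mathrm{dist}_G/R\}$, and add a point $o$ at distance 1 from all nodes.

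**Step 3.** *The clients.* Place a client $(\mathbf e,i)$ at $o$ for each tuple $\mathbf e$ and index $i$. Let $n$ be the number of clients. Client $(\mathbf e,i)$ names type $\mathbf e$ on levels $t_0,t_0+2,\dots$ and type $\mathbf e^i$ on levels $t_0+1,t_0+3,\dots$.

**Step 4.** *The facilities.* Each level before $t_0$ has a single free facility at $o$, used by everyone. On every other level, each named type has one facility at each of its labelings. This facility costs $\theta$ times the number of clients naming the type. All capacities are $n$.

The third reduction starts from *multicolored clique*. Given a graph whose vertices are divided into $\lambda\ge3$ independent parts, this problem asks for a clique with one vertex in each part. It is NP-hard, and W[1]-hard with parameter $\lambda$ (Fellows et al. 2009). Step 1 below is a standard encoding of cliques by sums; compare Abboud et al. (2014).

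**Construction 2.7** (Few facilities)

**Input.** A multicolored clique instance with the vertices of each part numbered $1,\dots,\nu$, and a positive multiple $k$ of $d=N+\lambda(\lambda-1)(\lambda-2)$, where $N=\binom\lambda2$.

**Output.** An instance of the $k$-CFLP, or of the $k$-level capacitated median problem.

**Step 1.** *The vectors.* Give each edge $e$ a vector $a_e\in\mathbb Z^d$. There is a coordinate for each pair of parts, equal to $N-1$ if $e$ joins these parts and to $-1$ otherwise. There is also a coordinate for each ordered triple $(i,j,l)$ of distinct parts. It equals the number of the end of $e$ in part $i$ if $e$ joins parts $i$ and $j$, the negative of this number if $e$ joins parts $i$ and $l$, and zero otherwise. All entries have absolute value at most $A=\max\{N,\nu\}$.

**Step 2.** *The instance.* Let $M=4kA$. Take a star with unit edge lengths and one leaf for each edge $e$. Place $NM$ clients at its center. On level $t$, leaf $e$ has a facility of capacity $M+a_{e,t}$, where the coordinate $t$ is read modulo $d$. In the $k$-CFLP every facility costs $M$. In the median problem the limit is $N$ facilities per level.

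## 3 Analysis

**Theorem 3.1** *There are constants $\kappa>0$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate the $k$-BCFLP within $\kappa k/\log k$, even if all capacities are equal.*

*Proof* We show that the optimum of Construction 2.5 is at most $5|E|$ if $\mathrm{val}(\Phi)=1$, and at least $B|E|/18$ if $\mathrm{val}(\Phi)\le\eta$.

*The case $\mathrm{val}(\Phi)=1$.* Fix a labeling that satisfies all edges. Open all free facilities and all gate facilities at the chosen labels. The opening cost is $\sum_{v\in V\cup W}\deg(v)=2|E|$.

For each edge $e$, take the junction adjacent to $e$ and to the chosen labels of its ends. Serve the client of class $e$ entirely at this junction. Send one client of kind 1 and one of kind 2 from the junction to their own classes, and serve them entirely there. Serve all other clients where they stand.

Every gate facility at a junction now has load $\Delta$, and every check facility there has load at most $\Delta$. A facility at a class $(v,\sigma)$ has load at most $\deg(v)\le\Delta$. The connection cost is $3|E|$, so the total is $5|E|$. If we open everything and choose any junction adjacent to each $e$, the same routing shows that the instance is feasible for every $\Phi$.

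*The case $\mathrm{val}(\Phi)\le\eta$.* Let SOL be any feasible solution. A *piece* is a pair $(j,p)$ with $x_{jp}>0$. It has weight $x_{jp}$, length $c_{jp}$, and the class of $j$. A piece is *settled* in block $b$ if all its facilities in that block lie at one node, and this node is in the territory of its class. Let $I_b(z)$ be the total weight of the pieces of class $z$ that are not settled in block $b$, and let $I_b=\sum_zI_b(z)$.

*Claim 1. A piece of length $\ell$ is unsettled in at most $9\ell$ blocks.*

Let $z$ be the class of the piece, and note that $\ell$ is an integer. The node where its client stands either lies in the territory of $z$ or has no facilities. This proves the claim for $\ell=0$. The claim is trivial for $\ell\ge B$.

Assume that $1\le\ell<B$. Every leg then costs its distance in $H$, so the piece traces a walk of length $\ell$ in $H$. A block in which the piece uses two different nodes contains a leg of cost at least 1. Hence there are at most $\ell$ such blocks.

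In any other block $b$ where it is unsettled, the piece stays at one node $\xi$ outside the territory of $z$. This node has facilities on all check levels of $z$ in block $b$. So $\xi$ lies in the territory of a unique class $z'\neq z$ of the same kind, and $\chi_b(z')=\chi_b(z)$. The class $z'$ is equal or adjacent to $\xi$.

There are at most $\ell$ such nodes $\xi$, because the first node of the walk is not one of them. At each of them, insert a detour to the corresponding $z'$ and back. If the walk does not start at $z$, prefix one step from $z$. The new walk has length at most $3\ell+1\le4\ell$. By Lemma 2.4 there are at most $8\ell$ blocks of this second sort, which proves Claim 1.

Multiplying by the weights and summing over all pieces gives
$$\sum_{b=1}^BI_b\le9C^{\mathrm{SOL}}.\tag{1}$$

For $v\in V\cup W$, let $L_b(v)$ be the list of labels $\sigma$ such that the gate facility of block $b$ at $(v,\sigma)$ is open.

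*Claim 2. The lists $L_b$ leave at most $I_b$ edges uncovered.*

For a junction $s$, let $\mu(s)$ be the weight of the pieces of kind 3 that are settled at $s$ in block $b$. Call a class $z=(v,\sigma)$ *closed* if $\sigma\notin L_b(v)$.

Let $z$ be a closed class of kind $g\in\{1,2\}$ with $n_z$ neighbors. It has $n_z\Delta$ clients. None of its pieces can be settled at $z$ itself, so weight $n_z\Delta-I_b(z)$ is settled at its neighbors. These pieces use gate $g$, and so do the pieces of kind 3 settled there. The neighbors of $z$ have total capacity $n_z\Delta$ on that level. Therefore
$$\sum_{s\sim z}\mu(s)\le I_b(z).\tag{2}$$

For every edge $e$ we have $1=I_b(e)+\sum_{s\sim e}\mu(s)$. If $e$ is uncovered, then every junction adjacent to $e$ is also adjacent to a closed class. Distinct edges have disjoint sets of adjacent junctions. By (2), the number of uncovered edges is thus at most
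$$\sum_{e\in E}I_b(e)+\sum_{z\text{ closed}}\ \sum_{s\sim z}\mu(s)\le I_b,$$
which proves Claim 2.

The opening cost paid in block $b$ is
$$O_b=\frac1B\sum_{(v,w)\in E}\big(|L_b(v)|+|L_b(w)|\big).$$
So at most $O_b$ edges have an end whose list is longer than $B$. Apply Lemma 2.3 after emptying these long lists. It shows that at most $B^2\eta|E|=|E|/2$ of the other edges are covered. With Claim 2 we obtain $O_b+I_b\ge|E|/2$. Summing over $b$ and using (1),
$$F^{\mathrm{SOL}}+9C^{\mathrm{SOL}}\ge B|E|/2 .$$
Hence SOL costs at least $B|E|/18$.

*The choice of $B$.* The construction has $B(2+6r)\le\alpha'B\log B$ levels for an absolute constant $\alpha'$. For large $k$, take $B=\lfloor k/(\alpha'\log k)\rfloor$, and add levels that every client bypasses until there are $k$. For fixed $k$ the reduction runs in polynomial time. By Lemma 2.2, every factor below $B/90$ is NP-hard to achieve. □

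**Theorem 3.2** *Fix $k\ge2$ and nonnegative constants $\gamma,\gamma_1,\dots,\gamma_k$ such that $\gamma_{t_0}<2(k-t_0)+1$ for some $t_0$. Unless P = NP, no polynomial-time algorithm for the $k$-TCFLP guarantees a cost of at most*
$$\gamma F^{\mathrm{SOL}}+\sum_{t=1}^k\gamma_tC_t^{\mathrm{SOL}}\tag{3}$$
*for every feasible* SOL, *even if the capacities are never binding. In particular, approximation within $2k-1-\varepsilon$ is NP-hard for every $\varepsilon>0$.*

*Proof* We use Construction 2.6. If $\mathrm{val}(\Phi)=1$, a satisfying labeling induces a labeling of every tuple and view. Open the corresponding facility of each type. This solution has $F^{\mathrm{SOL}}\le k\theta n$, $C_{t_0}^{\mathrm{SOL}}=n$, and $C^{\mathrm{SOL}}_t\le2n/R$ for $t\ne t_0$. Choose $\theta$ and $R$ so that (3) is then at most $(1-\zeta)(2(k-t_0)+1)n$ for some constant $\zeta>0$. Put $T=\lceil2k/\theta\rceil$, and choose $m$ and then $\eta$ so that
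$$\frac{T(2R+1)}m+m^2T^2\eta<\frac\zeta k.\tag{4}$$

Now let $\mathrm{val}(\Phi)\le\eta$, and consider any feasible solution. Call a type on a given level *crowded* if more than $T$ of its facilities are open. Share each opening cost equally among the clients that name the type. A client that names a crowded type then pays at least $\theta T\ge2k$.

Fix two consecutive levels $t,t+1$ with $t\ge t_0$. The types on one of them are tuples, and those on the other are views. For such a type $y$, let $L(y)$ be the set of its open labelings, or the empty set if $y$ is crowded. Call client $(\mathbf e,i)$ *lucky* if $G$ has a path of length at most $R$ from $L(\mathbf e)$ to $L(\mathbf e^i)$. We bound the fraction of lucky clients, following the pairing argument of Chuzhoy and Naor.

Call $\mathbf e$ *exceptional* if, for some $i<j$, a member of $L(\mathbf e^i)$ and a member of $L(\mathbf e^j)$ have labels in coordinate $(i,j)$ that satisfy $e_{ij}$. Fix $i<j$ and all the other coordinates. Then $\mathbf e^i$ depends only on the $V$-end of $e_{ij}$, and $\mathbf e^j$ only on its $W$-end. Lemma 2.3 and a union bound over the pairs show that at most a fraction $m^2T^2\eta$ of the tuples is exceptional.

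Suppose that more than $T(2R+1)$ clients with the same tuple $\mathbf e$ are lucky. Then there are a labeling $\tau\in L(\mathbf e)$ and a set $J$ of more than $2R+1$ indices with the following property: for each $i\in J$, a path $S_i$ of length at most $R$ joins $\tau$ to some $\tau_i\in L(\mathbf e^i)$. Each path contains at most $R$ views, and $|J|R<\binom{|J|}2$. Hence there are $i<j$ in $J$ such that $S_i$ contains no view of index $j$, and $S_j$ contains no view of index $i$.

Only views of index $j$ omit the $V$-end of coordinate $(i,j)$. This vertex and its label therefore stay the same along $S_i$, so $\tau_i$ agrees with $\tau$ on them. Likewise, $\tau_j$ agrees with $\tau$ on the $W$-end and its label. Since $\tau$ satisfies $e_{ij}$, the tuple is exceptional.

The fraction of lucky clients is thus at most the left side of (4). So more than $(1-\zeta)n$ clients are lucky for no pair of consecutive levels. Each of them either names a crowded type, or pays 1 to reach level $t_0$ and 2 for every later leg. The solution therefore costs more than $(1-\zeta)(2(k-t_0)+1)n$. An algorithm with guarantee (3) would distinguish the two cases of Lemma 2.2. The last assertion is the case $t_0=1$ with all coefficients equal. □

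**Theorem 3.3** *Let $k$ be part of the input, and let $\epsilon(k)=o(1)$ and $\rho(k)=o(k)$ be computable functions with nonnegative rational values. Unless FPT = W[1], no polynomial-time algorithm*

1. *guarantees a cost of at most $(1+\epsilon(k))F^{\mathrm{SOL}}+\rho(k)C^{\mathrm{SOL}}$ for every feasible solution* SOL *of the $k$-CFLP, or*
2. *approximates the $k$-level capacitated median problem within $\rho(k)$.*

*The median problem is also NP-hard to approximate within $k^{1-\varepsilon}$ for every fixed $\varepsilon>0$. All these statements hold on star metrics.*

*Proof* We use Construction 2.7. Call a set $X$ of $N$ edges *balanced* if $\sum_{e\in X}a_e\ge0$ in every coordinate. The pair coordinates say that $X$ has exactly one edge between any two parts. The coordinates $(i,j,l)$ and $(i,l,j)$ then say that the edges from part $i$ to parts $j$ and $l$ have the same end in part $i$. So the balanced sets are exactly the edge sets of multicolored cliques.

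We may assume that in each single coordinate some $N$ edges have a nonnegative sum, since otherwise there is clearly no clique. The constructed instances are then feasible.

Suppose that $X$ is balanced. Open its leaves on every level, and choose feasible loads with sum $NM$ on each level. No load exceeds $M+A$, so each load vector is within $\ell_1$-distance $2NA$ of $(M,\dots,M)$. At most $2NA$ units therefore need to change leaves between two consecutive levels. This gives
$$F^{\mathrm{SOL}}=kNM,\qquad C^{\mathrm{SOL}}\le NM+4kNA=2NM.$$

Suppose that no set is balanced. Since $k\ge N$, we have $M\ge2NA$. Every level must therefore open at least $N$ facilities. If it opens exactly $N$, each has load at least $M-(N-1)A\ge M/2$.

Divide the levels into $k/d$ groups of $d$ consecutive levels. The levels of a group cannot all open the same set of $N$ leaves, as this set would be balanced. So either some level of the group opens an extra facility, or at least $M/2$ units travel distance 2 between two of its levels. The cost is thus at least $kNM+kM/d$ in the $k$-CFLP, and at least $kM/d$ in the median problem.

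Either algorithm decides the clique problem as soon as
$$N\epsilon(k)+2N\rho(k)/k<1/d.$$
A multiple $k$ of $d$ with this property can be computed from $\lambda$ alone, which would give FPT = W[1]. For the NP-hardness statement, take $k=(2Nd)^l$ with a fixed integer $l>1/\varepsilon$. The reduction is then polynomial, and its gap is $k/(2Nd)>k^{1-\varepsilon}$. □

To compare these bounds with the algorithm of Du et al. (2010), we check that their argument covers both extensions.

**Proposition 3.4** *For any $\delta,\varepsilon>0$, the $k$-BCFLP and the $k$-TCFLP have polynomial-time algorithms whose output costs at most*
$$(1+\varepsilon)\Big[(5+\delta)F^{\mathrm{SOL}}+\Big(1+\frac4\delta\Big)\sum_{t=1}^k\big(2(k-t)+1\big)C_t^{\mathrm{SOL}}\Big]$$
*for every feasible solution* SOL.

*Proof* Put $\omega_t=2$ for $t<k$ and $\omega_k=1$. For each level $t$, or each type on it, form the 1-CFLP instance of the clients that need it, with distances multiplied by $\omega_t$. Solve these instances by Lemma 2.1. Represent each fractional assignment of a client as a partition of $[0,1]$ into intervals. The common refinement of its partitions defines polynomially many paths and preserves all loads.

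Let $i_t$ be the facility of a path $p$ on level $t$. The triangle inequality gives $c_{jp}\le\sum_t\omega_tc(j,i_t)$, where the sum runs over the levels that $j$ needs. So the output costs at most the sum of the one-level costs.

On level $t$, SOL induces one-level solutions with the same open facilities and with total connection cost at most $\omega_t(C_1^{\mathrm{SOL}}+\dots+C_t^{\mathrm{SOL}})$. The bound follows from Lemma 2.1 and the identity $\omega_t+\dots+\omega_k=2(k-t)+1$. □

The same argument turns any $\rho$-approximation for the one-level capacitated median problem into a $(2k-1)\rho$-approximation for $k$ levels. In Proposition 3.4, taking $\delta$ close to $h(k)-5$ gives the factor $h(k)+\varepsilon$. Taking $\delta$ large brings the level coefficients arbitrarily close to $2(k-t)+1$. We conclude:

**Corollary 3.5** *Assume P ≠ NP and fix $k$.*

1. *For sufficiently large $k$, the best approximation factor for the $k$-BCFLP lies between $\kappa k/\log k$ and $2k+4$.*
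2. *For $k\ge2$, the best approximation factor for the $k$-TCFLP lies between $2k-1$ and $2k+4$. Guarantee (3) is achievable with some constant $\gamma$ if $\gamma_t>2(k-t)+1$ for all $t$. It is not achievable with any constant $\gamma$ if $\gamma_t<2(k-t)+1$ for some $t$.*

## 4 Discussions

Unless P = NP, solving the levels separately is optimal up to a factor $O(\log k)$ when clients may bypass levels, and up to an additive 5 when facilities have types. For the unmodified $k$-CFLP, these results restrict the methods that can improve on Du et al. (2010), but they do not exclude a smaller factor. An algorithm with factor $o(k/\log k)$ must use the fact that all clients need the same levels. A factor below $2k-1$ cannot come from any argument that remains valid with types, such as a rebalancing of the level coefficients alone.

Two questions about bypasses remain. The logarithm in Theorem 3.1 is the number of levels needed to name a class within one block, and we do not know whether the true order is $k$ or $k/\log k$, or lies between them. The reduction also relies on exact capacities: with one extra unit at every facility, each client of kind 3 could stay at any adjacent junction. It would be interesting to determine the best factor when capacities may be exceeded by a factor $1+\varepsilon$.
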